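# Learning the Hierarchy in Hierarchical Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical bandit algorithms for configuration tuning rely on a clustering of the arms that is fixed in advance. We ask whether the clustering can instead be learned from bandit feedback. Rewards are chosen by an oblivious adversary. The benchmark is a traveling arm whose switches have total cost $C$, where a switch costs the size of the smallest cluster containing it. With $k$ arms, $T$ rounds and a known hierarchy of fixed depth, the regret is $\tilde O(\sqrt{T(C+k)})$.

For one unknown level of clusters we determine the minimax regret up to logarithms. Learning that level adds at most $k^2$ to $C$. For an unknown hierarchy of any fixed depth, and every $R\ge1$, we obtain regret $\tilde O(\sqrt{Tk^{1/R}(C+k^{R+3})})$, and we extend this to unknown metrics. A trade-off of this kind is necessary. At depth $h\ge2$, every algorithm can be made to lose a polynomial factor in $k$ until $C$ reaches $k^{2^{h-1}+1-o(1)}$. Thus a quasi-polynomial amount of travel suffices to learn a hierarchy, and no polynomial amount suffices for all depths.

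## 1 Introduction

In the adversarial multi-armed bandit problem, a learner repeatedly pulls one of $k$ arms and sees only that arm's reward. When the arms are configurations of a computer system, $k$ is large and the best arm moves with the workload. The flat algorithm EXP3.S competes with a sequence of $S$ constant segments at regret $\tilde O(\sqrt{kST})$ [4]. It pays for a search through all $k$ arms at every switch.

Shabat et al. [21] proposed ABoB, in which a parent bandit selects a cluster and a child bandit selects an arm in it. Their largest gains occur in an experiment with a *traveling* optimal arm, and the gains shrink when the clustering is random. They list adaptive clustering and multilevel hierarchies as future work.

These two directions meet in one question: **must a good hierarchy be supplied, or can it be discovered while playing?** A hierarchy takes only $O(k\log k)$ bits to describe. One might therefore expect to compete with the best one after a burn-in polynomial in $k$. We show that this is right for one level of clusters, but the degree of the polynomial must grow exponentially with the number of levels. The obstacle is statistical, so unlimited computation does not remove it.

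**Paper Contributions.**

(i) *One hidden level.* We determine the minimax regret for an unknown partition, in all parameters and up to logarithms (Theorem 4.1).

(ii) *Hidden hierarchies and metrics.* We give an algorithm that competes with all $k!$ hierarchies of a given shape. It loses a factor $k^{\delta}$ after a burn-in of $k^{O(1/\delta)}$, and only logarithmic factors after a burn-in of $k^{O(\log k)}$ (Theorem 4.5). Corollary 4.6 treats unknown metrics.

(iii) *A barrier.* At depth $h$, a polynomial loss persists at $C=k^a$ for every $2\le a<2^{h-1}+1$ (Theorem 4.8). Over all fixed depths, the price of not knowing the hierarchy at $C=k^a$ lies between $k^{\Omega(1/a^4)}$ and $k^{O(1/a)}$.

(iv) *A reduction.* The upper bounds come from a reduction of tracking regret to a noiseless search game, in which a crude approximation is enough (Theorem 3.2).

| Setting | Minimax regret, up to logarithms and capped at $T$ |
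|---|---|
| Known hierarchy of fixed depth | $\sqrt{T(C+k)}$ |
| Unknown clusters of size $d$, with $S$ segments and $\Phi$ cluster visits | $\sqrt{T(dS+k\min\{S,d\Phi,k+\Phi\})}$ |
| Unknown hierarchy of fixed depth, any $R\ge1$ | at most $\sqrt{Tk^{1/R}(C+k^{R+3})}$ |
| Unknown hierarchy of depth $h$, worst shape, $4k\le C\le k^a$, $2\le a<2^{h-1}+1$ | at least $\sqrt{Tk^{\varepsilon}C}$, with $\varepsilon=\varepsilon(a,h)>0$ |

## 2 Related Work

Most work on adversarial bandits with similar arms competes with one fixed arm and assumes that the geometry is known [20, 21]. Eldowa et al. [11] show that, for this benchmark, one-point feedback cannot in general exploit tree similarity. We use a moving benchmark and assume no smoothness of the rewards. Nguyen et al. [18] study non-stationary stochastic Lipschitz bandits on a known interval, in terms of significant shifts.

The closest earlier work concerns long-term memory [8]. For bandits, Zheng et al. [23] obtain gains when losses are sparse. Azizi et al. [5] compete with an unknown set of $d$ arms. Their bounds either contain a term of power $2/3$ or require an identifiability assumption. That problem is the case $\Phi=1$ of Theorem 4.1. We know of no earlier bound for an unknown multilevel hierarchy. Generic model selection does not supply a useful one: CORRAL [1] pays polynomially in the number of candidates, and EXP4 [4] pays for all $k$ arms at each switch. Zhang [22] exploits obliviousness for a different purpose, adapting to an unknown $S$, through subroutines that seek local improvements over a main learner.

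Several ingredients below are classical. The layered reduction follows the idea of online boosting [7, 9]. The weight updates are in the style of Winnow [16], Clarkson's reweighting [10] and EXP4. The lower bound uses a Sipser-type alternating formula [15] and cancels Fourier coefficients by random shifts, as in constructions of bounded independence [2, 3]. It is related in spirit to the study of bounded independence against small-depth formulas [6, 17].

## 3 Problem Formulation and Algorithm

An oblivious adversary fixes reward vectors $c_1,\dots,c_T\in[0,1]^k$. In round $t$ the learner pulls $a_t$ and observes $c_t(a_t)$. Its regret against a sequence of arms $u$ is
$$\sum_t c_t(u_t)-\mathbb E\sum_t c_t(a_t).$$
For a class $\mathcal U$ of sequences, $\mathcal R_T(\mathcal U)$ is the smallest worst-case regret, over rewards and $u\in\mathcal U$, that an algorithm can guarantee. In upper bounds we assume that $T$ is a power of two, padding with zero rewards.

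A *shape of depth $h$* is a list $1=d_0<d_1<\dots<d_h<d_{h+1}=k$ in which each number divides the next. It defines a tree with $k$ leaves. A level-$j$ node has $n_j=d_j/d_{j-1}$ children and $d_j$ leaves below it. A *hierarchy* $\pi$ is a bijection from leaves to arms. Under $\pi$, a switch between two arms costs $d_j$, where $j$ is the level of their lowest common ancestor. Define
$$\mathcal U_\pi(C)=\{u:\text{the switches of }u\text{ cost at most }C\text{ under }\pi\},\qquad \mathcal U(C)=\bigcup_\pi\mathcal U_\pi(C).$$
The first class models a known hierarchy. In the second, the learner knows only the shape and $C$. The notation $\tilde O$ hides factors $(\log kT)^{O(h)}$.

**The search game.** The game has $N\le T$ turns and $M$ slots. A hidden set of arms $A_{n,i}$ is fixed in advance for each turn $n$ and slot $i$. In each turn a *scout* places at most one arm in each slot. It learns which of these probes *succeed*, meaning that the arm belongs to the hidden set of its slot. It *wins* the turn if some probe succeeds.

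A *trail* of length $H$ consists of $H$ distinct turns, each with an arm that belongs to all $M$ hidden sets of that turn. The hidden sets may contain arbitrary other arms.

**Definition 3.1.** Let $0<\theta\le1$ and $B\ge0$. A scout is *$(\theta,B)$-effective* for $\mathcal U$ if it wins at least $\theta(H-B)$ turns in expectation whenever there is a trail of length $H$ whose arms, in order, form a subsequence of some $u\in\mathcal U$.

Throughout, $\Lambda=4+\lceil\log_2(kMT)\rceil$.

**Theorem 3.2.** *Suppose that each $u\in\mathcal U$ has at most $S$ constant segments, and that some scout with $M$ slots is $(\theta,B)$-effective for $\mathcal U$. Then*
$$\mathcal R_T(\mathcal U)=O\Big(\theta^{-3/2}\Lambda^{6}\sqrt{M(B+S)T}\Big).$$

The proof is in the technical appendix.

**The scout for an unknown hierarchy.** The scout keeps a distribution $\mu$ on all $k^k$ maps from leaves to arms. A *pin* is a pair (leaf, arm). For a set $P$ of pins, $\mu(P)$ is the probability that a map contains them all. The scout samples arms from $\mu$ conditioned on a few pins, and occasionally pins an arm that succeeded.

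Fix an integer $R\ge1$, and put $\lambda=k^{1/R}$, $L=\lceil\log_2k\rceil+1$ and $M=d_1\lceil\lambda\rceil$. A *1-block* is one turn. A *$j$-block* consists of $\sigma_j$ consecutive $(j-1)$-blocks, with empty turns appended at the end if necessary. For a level-$j$ node $x$, the call $\mathrm{Search}(x,P)$ occupies one $j$-block. It either fails, or succeeds and returns a set of pins. It may also issue *reports*.

> **Search$(x,P)$, for $x$ at level 1.**
> 1. Give each leaf $y$ below $x$ exactly $\lceil\lambda\rceil$ slots. Fill them with independent draws of the arm at $y$ under $\mu(\cdot\mid P)$.
> 2. Fail if no probe succeeds. Otherwise succeed, and with probability $1/2$ return $P$.
> 3. In the remaining case, let $P'$ be $P$ together with the pin of the first successful slot. If $|P'|<R$, return $P'$. If $|P'|=R$, report $P'$ and return $P$.

> **Search$(x,P)$, for $x$ at level $j\ge2$.**
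> 1. Give each child $y$ a counter $e_y=0$ and pins $P_y=P$.
> 2. In each $(j-1)$-block, toss a fair coin between two actions.
>    - *Explore.* Choose $y$ uniformly. If $e_y<L$, call $\mathrm{Search}(y,P_y)$. On success, increase $e_y$ by one, and with probability $1/L$ replace $P_y$ by the returned set.
>    - *Exploit.* Choose $y$ with probability proportional to $2^{e_y}$. Call $\mathrm{Search}(y,P_y)$ and ignore what it returns.
> 3. At the end, fail if no counter has reached $L$. Otherwise succeed. With probability $1/2$ return $P$, and otherwise return $P_y$ for the leftmost child with $e_y=L$.

> **Algorithm 1: Scout for an unknown hierarchy.**
> 1. With probability $1/2$, fill every slot with a uniformly random arm in every turn, and skip the remaining steps.
> 2. Draw $\sigma_2,\dots,\sigma_{h+1}$ independently and uniformly from $\{1,2,4,\dots,T\}$. Give every map weight $1$.
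> 3. For each $(h+1)$-block:
>    - (a) Let $\mu$ be the average of the normalized weights and the uniform distribution.
>    - (b) Call $\mathrm{Search}(\text{root},\emptyset)$. Let the list $\mathcal Q$ contain the returned set, if any, and the first $k^2$ reports.
>    - (c) Multiply the weight of each map $\pi$ by $1+X(\pi)/(4k^{R+1})$, where
> $$X(\pi)=\sum_{Q\in\mathcal Q}\frac{\mathbf 1\{Q\subseteq\pi\}}{\lambda^{|Q|}\mu(Q)}.$$

**Why it works.** If sampling from $\mu$ already succeeds, the scout wins. If it does not, a correct pin is likely to be the only success in its turn. With $\lambda$ attempts per leaf, each such pin gains a factor of about $\lambda$ relative to its probability under $\mu$. After $R$ pins the gain is $k$, which is enough to shift weight toward the true hierarchy. Any $R$ pins have probability at least $k^{-R}/2$, and this determines the burn-in.

## 4 Analytical Bounds

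### 4.1 One Hidden Level: Little to Lose

Let $2\le d\le k$ and $1\le\Phi\le S\le T$. The class $\mathcal V(d,S,\Phi)$ contains the sequences with at most $S$ segments that change cluster fewer than $\Phi$ times, under some partition into clusters of size at most $d$.

**Theorem 4.1.** *Let $m=\min\{S,d\Phi,k+\Phi\}$. Then*
$$\mathcal R_T(\mathcal V(d,S,\Phi))=\tilde\Theta\Big(\min\big\{T,\sqrt{T(dS+km)}\big\}\Big).$$

*Proof. Upper bound.* A *tube* is a sequence $(D_n)_{n\le N}$ of $d$-element sets of arms. Every relevant trail lies in a tube of each of three kinds:

- a tube with $S$ constant pieces, each specified by one arm;
- a tube with $\Phi$ constant pieces, each an arbitrary $d$-set;
- a tube with $\Phi$ constant pieces, each a padded cluster of one common partition.

Let $\mathcal T$ be the smallest of these families, so that $\ln|\mathcal T|=O(m\Lambda)$.

The scout keeps weights on $\mathcal T$, initially $1$. In turn $n$, let $p(a)$ be $1/d$ times the weighted fraction of tubes with $a\in D_n$. The scout has $d$ pairs of slots. In each pair a fair coin assigns one slot to a uniformly random arm, the *explorer*, and the other to a draw from $p$. If all draws from $p$ fail, each tube's weight is multiplied by $1$ plus the number of successful explorers in its set $D_n$.

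Let $x_i$ be the average $p$-mass of the two hidden sets of pair $i$. This is the success probability of that pair's draw from $p$. The expected increase in the logarithm of the total weight is at most
$$\frac dk\sum_i x_i\prod_{i'\ne i}(1-x_{i'})\le\frac dk\Pr(\text{win}).$$
At a turn of the trail, some explorer picks the trail's arm with probability at least $d/(2k)$, independently of the draws from $p$. If those draws all fail, the weight of a tube containing the trail then at least doubles. Let $W$ be the expected number of wins. Comparing that tube's weight with the total gives
$$\frac{d\ln2}{2k}(H-W)\le\ln|\mathcal T|+\frac dkW.$$
So the scout is $(1/4,\,3(k/d)\ln|\mathcal T|)$-effective with $M=2d$, and Theorem 3.2 applies.

*Lower bound.* Hiding a slightly better arm uniformly among $K\ge2$ candidates forces expected regret $\Omega(\min\{n,\sqrt{Kn}\})$ in $n$ rounds [4, proof of Theorem 5.1]. Give the non-candidates reward zero, and repeat the construction on $s$ equal segments. This forces regret $\Omega(\min\{T,\sqrt{sKT}\})$.

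Take $(s,K)=(S,d)$, and then $(s,K)=(\Phi,k)$. These two choices prove the result if $m\le2\Phi$. Otherwise $m<2k$. Use $s=\lceil m/4\rceil$ segments, and let the candidates in each be the arms not yet hidden. There are always more than $k/2$ of them. The hidden arms are distinct, so we can cluster them in consecutive groups of $d$. There are at most $\Phi$ groups. ∎

For a shape of depth one, $S\le1+C/d_1$ and $\Phi\le1+C/k$. Hence $\mathcal R_T(\mathcal U(C))=\tilde O(\sqrt{T(C+k^2)})$.

■ **Takeaway.** *One level of clusters can be learned while playing. Once $C\ge k^2$, being told the partition saves only logarithmic factors.*

### 4.2 Hidden Hierarchies: Still Much to Gain

We analyze Algorithm 1. Fix the hidden sets, a hierarchy $\pi^*$, and a trail of length $H$ whose arms form a subsequence of some $u\in\mathcal U_{\pi^*}(C)$.

**Claim 4.2.** *In a call at the root, the expected number of wins is at least $2^{-h}(k/d_1)\Pr(\text{success})$.*

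*Proof.* Consider a call at level $j\ge2$, and condition on the past at the start of a sub-block. Let $p_y$ be the success probability of $\mathrm{Search}(y,P_y)$ there, and put $\bar p=\sum_y2^{e_y}p_y/\sum_y2^{e_y}$. A successful exploit call occurs with probability $\bar p/2$. The expected increase of $\ln\sum_y2^{e_y}$ is at most $\bar p/(2n_j)$.

If the call succeeds, this logarithm has grown by at least $\ln(2^L/n_j)\ge1/2$. So the expected number of successful sub-calls is at least $(n_j/2)\Pr(\text{success})$. Iterate over the levels. A successful level-1 call is a win. ∎

A level-1 node is *rich* in a turn if $\pi^*$ maps one of its leaves to an arm that lies in all hidden sets of that turn. For $j\ge2$, a level-$j$ node is rich in a $j$-block if a single one of its children is rich in at least $64n_jL^2$ sub-blocks.

Define the *score* of a set of pins by
$$s(P)=\frac{\mathbf 1\{P\subseteq\pi^*\}}{\lambda^{|P|}\mu(P)}.$$
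The *value* $V$ of a call is the score of its returned set, or zero on failure, plus the scores of all reports issued during the call.

**Claim 4.3.** *If $x$ is rich in a block, $P\subseteq\pi^*$ and $|P|<R$, then $\mathrm{Search}(x,P)$ on that block has $\mathbb EV\ge s(P)/16$.*

*Proof.* We use induction on the level.

*Level 1.* If the call succeeds with probability at least $1/2$, it returns $P$ with probability at least $1/4$, and we are done. Otherwise let $y$ be the leaf that witnesses richness. It is not pinned in $P$, since success would then be certain. Put $P'=P\cup\{(y,\pi^*(y))\}$.

Each slot of $y$ draws $\pi^*(y)$ while all other slots fail with probability at least $\mu(P')/(2\mu(P))$. These events are disjoint. On each of them, $P'$ is returned or reported with probability $1/2$. Therefore
$$\mathbb EV\ge\frac{\lambda\,\mu(P')}{4\mu(P)}\,s(P')=\frac{s(P)}4.$$

*Level $j\ge2$.* Let $y$ be the child that witnesses richness. With probability at least $1/2$, it is chosen for exploration in at least $16L^2$ of its rich sub-blocks. Condition on an exploration schedule with this property. The states $(e_{y'},P_{y'})$ of different children then evolve independently.

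Let $t_e$ be the end of the $(16Le)$-th of these rich sub-blocks, with $t_0$ the start of the block. The *payoff* of $y$ is the sum of the report scores from its explore calls, plus its final score $s(P_y)$ if its counter reaches $L$. We prove the following by downward induction on $e$.

(∗) *From a time no later than $t_e$, with counter $e$ and pins $P'\subseteq\pi^*$, the expected remaining payoff is at least $(1-1/L)^{L-e}s(P')$.*

The case $e=L$ is immediate. For $e<L$, put $\varphi=(1-1/L)^{L-e-1}$, and let $f$ be the probability that $y$ has no further success by $t_{e+1}$. There are two separate contributions.

- With probability $(1-f)(1-1/L)$, the next success comes by $t_{e+1}$ and the pins are not replaced. The expected payoff afterwards is at least $\varphi s(P')$.
- Each of the $16L$ rich calls between $t_e$ and $t_{e+1}$ is reached with no intervening success with probability at least $f$. Count its reports, together with the later payoff when it succeeds and the pins are replaced. By the claim at level $j-1$, these have conditional expectation at least $(\varphi/L)\,s(P')/16$.

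The sum is at least $\varphi s(P')[(1-f)(1-1/L)+f]$, which proves (∗). So the expected payoff of $y$ is at least $(1-1/L)^Ls(P)\ge s(P)/4$.

Let $\beta$ be the probability that some other child reaches $L$. In that event, $P$ is returned with probability at least $1/2$. In the complementary event, $P_y$ is returned with probability at least $1/2$ whenever $e_y=L$. By independence, the conditional expectation of $V$ is at least
$$\tfrac12\beta s(P)+\tfrac12(1-\beta)\,s(P)/4\ge s(P)/8.$$
Removing the conditioning loses a factor $2$. ∎

**Claim 4.4.** *For some choice of $\sigma_2,\dots,\sigma_{h+1}$, the number $H^*$ of blocks in which the root is rich satisfies*
$$kH^*\ge\frac{d_1H}{(384\Lambda^3)^h}-h(k+C).$$

*Proof.* For each $j$ we build a list of $H_j$ distinct $j$-blocks, each with a level-$j$ node that is rich in it. In time order, the nodes form a subsequence of the level-$j$ ancestors of $u$. The trail gives such a list with $H_1=H$.

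In the list for level $j-1$, the node changes at most $C/d_j$ times. Cut each constant run into groups of $128n_jL^2$ consecutive entries, and discard the remainders. At least $H_{j-1}/(128n_jL^2)-1-C/d_j$ groups remain, and they span disjoint time intervals.

Choose $\sigma_j$ so that at least a $1/\Lambda$ fraction of the groups have span in $(\sigma_j/2,\sigma_j]$, measured in $(j-1)$-blocks. Each such group has half of its entries in one $j$-block, and the parent of its node is rich there. A $j$-block meets at most three such groups. Keeping one group per block gives
$$d_jH_j\ge\frac{d_{j-1}H_{j-1}}{384\Lambda^3}-(k+C).$$
Iterating proves the claim. ∎

**Theorem 4.5.** *For every shape of depth $h$, every $C$ and every integer $R\ge1$,*
$$\mathcal R_T(\mathcal U(C))=\tilde O\Big(\sqrt{T\,k^{1/R}\,(C+k^{R+3})}\Big).$$
*In particular, $\mathcal R_T(\mathcal U(C))=\tilde O\big(\sqrt{T(C+k^{\log_2k+4})}\big)$. For a known hierarchy,*
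$$\mathcal R_T(\mathcal U_\pi(C))=\tilde\Theta\Big(\min\big\{T,\sqrt{T(C+k)}\big\}\Big).$$

*Proof.* Let $N_+$ be the number of turns with a nonempty hidden set. The uniform branch of Algorithm 1 wins at least $N_+/k$ turns in expectation. With probability at least $\Lambda^{-h}/2$, the algorithm takes the other branch and draws the block lengths of Claim 4.4. Condition on this event, and let $W$ be the expected number of wins.

Each $Q\in\mathcal Q$ has at most $R$ pins, so $\mu(Q)\ge k^{-R}/2$. Each report has $\lambda^{-|Q|}=1/k$. Hence $X(\pi)\le2k^R(1+k)\le4k^{R+1}$.

Put $\eta=1/(4k^{R+1})$ and $Y=\sum_{Q\in\mathcal Q}\lambda^{-|Q|}$. In one block, the logarithm of the total weight grows by at most $2\eta Y$. The logarithm of the weight of $\pi^*$ grows by at least $\eta X(\pi^*)/2$. Summing over blocks,
$$\sum X(\pi^*)\le8k^{R+2}\ln k+4\sum Y.$$

Each report occurs in a separate won turn. Together with Claim 4.2, this gives $\mathbb E\sum Y\le2^{h+1}(d_1/k)W$.

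All but $N_+/k^2$ blocks have at most $k^2$ nonempty turns. In those blocks no report is discarded, so $X(\pi^*)$ is the value of the root call. Claim 4.3 then gives $\mathbb E\sum X(\pi^*)\ge(H^*-N_+/k^2)/16$. Combining the three inequalities,
$$2^{h+7}d_1W+N_+/k\ \ge\ kH^*-128k^{R+3}\ln k.$$

By Claim 4.4, Algorithm 1 is $(\theta,B)$-effective with $\theta=\Lambda^{-O(h)}$ and $B=\Lambda^{O(h)}(C+k^{R+3})/d_1$. Apply Theorem 3.2 with $M=d_1\lceil\lambda\rceil$ and $S\le1+C/d_1$. For the second bound take $R=\lceil\log_2k\rceil$.

For a known hierarchy, run Search with $\mu$ concentrated on $\pi$, with $\lambda=1$ and $R=\infty$. All scores equal $1$ and there are no reports. Claim 4.3 then says that a call at a rich root succeeds with probability at least $1/16$. Claims 4.2 and 4.4 give $\theta=\Lambda^{-O(h)}$ and $B=\Lambda^{O(h)}(C+k)/d_1$, with $M=d_1$. The matching lower bound uses the construction in Theorem 4.1 with $K=k$ and $s=\min\{T,1+\lfloor C/k\rfloor\}$. ∎

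Say that a metric on the arms has *growth* $\gamma$ if every set $A$ of at least two arms satisfies $|A|\le\gamma\operatorname{diam}(A)$.

**Corollary 4.6.** *Fix an integer $R\ge2$. Given $\gamma$ and $D$, but not the metric, an algorithm can achieve regret*
$$(\log kT)^{O(R)}\sqrt{T\big(k^{2/R}\gamma D+k^{R+4}\big)}$$
*against every sequence that has path length at most $D$ in some metric of growth $\gamma$. The constant factor depends on $R$.*

*Proof.* Every $k$-point metric is dominated by a random ultrametric that stretches each distance by $O(\log k)$ in expectation [12]. Choose one in which the given sequence has length $O(D\log k)$, and list the arms in depth-first order of its tree. Two arms at ultrametric distance $\rho$ lie in a subtree with at most $\gamma\rho$ leaves. So the sequence moves $O(\gamma D\log k)$ positions in total along the list.

Let $b=\lceil k^{1/R}\rceil$. Pad the list to $b^R\le2^Rk$ arms with zero-reward dummies. Place it on the leaves of the $b$-ary tree with a uniformly random cyclic shift. A move of $x$ positions changes its level-$j$ ancestor with probability at most $x/b^j$, so its expected cost is at most $Rbx$. Some shift therefore gives $C=O(Rb\gamma D\log k)$. Apply Theorem 4.5 with $h=R-1$. ∎

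■ **Takeaway.** *With no similarity information at all, a learner can recover the benefit of the best hierarchy up to a factor $k^\delta$, after a burn-in of $k^{O(1/\delta)}$.*

### 4.3 Hidden Hierarchies: A Price That Must Be Paid

We first hide a slowly moving path in an array whose small sets of entries look completely random. Let $q\ge2$ be a power of two and let $F=\mathbb F_2^{\log_2q}$. Put $w_0=1$ and $w_{i+1}=w_i\,q^{2\cdot12^i}$.

**Claim 4.7.** *For each $i\ge0$ there is a random $w_i\times w_i$ array over $F$ with the following properties.*

1. *Any fewer than $2^i$ entries are independent and uniform.*
2. *The array always contains a path with one zero entry in each column. For each $j<i$, the path stays within one aligned group of $w_j$ rows throughout each aligned group of $w_{j+1}$ columns.*

*Proof.* Call a nonzero $\mathbb F_2$-linear functional $\chi$ of the array *biased* if $\mathbb E(-1)^\chi\ne0$. Let $|\chi|$ be the number of entries it involves. Property 1 says that every biased $\chi$ has $|\chi|\ge2^i$. We also maintain
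$$Z_i(x_i)\le1,\qquad\text{where }Z_i(x)=\sum_{\chi\text{ biased}}x^{|\chi|}\text{ and }x_i=q^{-6^i}.$$
For $i=0$ take a single zero entry. Then $Z_0(x_0)=(q-1)/q$.

For the inductive step, let $n=x_i^{-2^{i+1}}=w_{i+1}/w_i$. Since $Z_i(x_i)\le1$, fewer than $n$ biased functionals have $|\chi|<2^{i+1}$. Let $\mathbb G=\mathbb F_2^{\log_2n}$, and take a uniformly random linear map $\psi$ from $\mathbb G$ to the $w_i\times w_i$ arrays. Each nonzero functional vanishes on the image of $\psi$ with probability $1/n$. So we can fix $\psi$ such that none of these fewer than $n$ functionals does.

Form an $n\times n$ grid of independent copies of the level-$i$ array, with block rows indexed by $\mathbb G$. Draw $g\in\mathbb G$ uniformly, and add $\psi(g+g')$ to every copy in block row $g'$. Block row $g$ is unchanged. Concatenating its paths proves Property 2.

Given $g$, the copies are independent. Hence every nonzero restriction of a biased $\chi$ to a copy is biased at level $i$, and involves at least $2^i$ entries. If $|\chi|<2^{i+1}$, there is only one such restriction. It does not vanish on the image of $\psi$, so averaging over $g$ makes the bias zero. This proves Property 1.

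The same observation gives $1+Z_{i+1}(x)\le(1+Z_i(x))^{n^2}$. Since $Z_i(x_i^6)\le x_i^{5\cdot2^i}\le1/(2n^2)$, we get $Z_{i+1}(x_{i+1})\le e^{1/2}-1<1$. ∎

**Theorem 4.8.** *Let $h\ge2$, $r=2^{h-1}$, $2\le a<r+1$, and*
$$\varepsilon=\frac{1-a/(r+1)}{2\cdot12^{h-1}}.$$
*For every sufficiently large power of two $k$, there is a shape of depth $h$ such that, whenever $4k\le C\le k^a$ and $T\ge k^\varepsilon C$,*
$$\mathcal R_T(\mathcal U(C))=\Omega\Big(\sqrt{k^{\varepsilon}\,CT/h}\Big).$$

*Proof.* **Parameters.** Let $q$ be the largest power of two not exceeding $k^\varepsilon$, and put $w=w_{h-1}\ge q^2$. The shape is $d_j=w\,w_{j-1}$ for $1\le j\le h$. A level-$h$ cluster thus consists of $w$ *rows*, each a level-1 cluster of $w$ arms.

Put $K=k/w^{11}$. Since $w^{11}\le q^{2\cdot12^{h-1}}$, we have $K^{r+1}\ge k^a$ and $K^r\ge k^{4/3}$. Divide time into $m$ *seasons*, each season into $W$ *windows*, and each window into $w$ *steps* of $\ell$ rounds, where
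$$m=\lceil C/K^r\rceil,\qquad W=\Big\lfloor\frac{C}{2mhw^2}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{T}{mWw}\Big\rfloor.$$
Leftover rounds have zero rewards. For large $k$ these choices satisfy
$$mw^2\le\frac k2,\qquad mk\le\frac C4,\qquad W\le K^r,\qquad \frac C{4h}\le mWw^2\le\frac C{2h},\qquad \ell\ge qw.$$
Set $\Delta=\sqrt{qw/(1024\ell)}\le1/32$.

**The instance.** In each window, each arm has a *state* in $[w]\times F$, consisting of a step and a value. The arm is *good* during that step if its value is zero. Given the states, rewards are independent Bernoulli variables, with mean $1/2+\Delta$ for good arms and $1/2$ otherwise.

Each season fills a new level-$h$ cluster by a uniformly random injection $z$ into the arms not used in earlier seasons. Each window is independently *null* or *planted*, with equal probability.

In a null window, all states are independent and uniform. A planted window starts in the same way, and then draws a fresh level-$(h-1)$ array from Claim 4.7. For each row $x$ and step $t$, the first arm in row $x$ whose step is $t$, if there is one, takes the array's $(x,t)$ entry as its value. Each arm carries at most one entry. So any fewer than $r$ arms still have independent uniform states.

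The comparator stays in the season's cluster. In a planted window it follows the rows of the path, using the arm that carries the path's entry when there is one. Such an arm exists with probability $1-(1-1/w)^w\ge1/2$. So the comparator is good in at least a quarter of the steps, in expectation.

In each window, its switches inside rows cost at most $w^2$. For $1\le j<h$, it changes level-$j$ cluster at most $w/w_j$ times per window, so its switches of cost $d_{j+1}=ww_j$ also total at most $w^2$. The whole cost is at most $mk+mWhw^2\le C$. The seasons use disjoint clusters, which extend to one hierarchy. Hence the comparator belongs to $\mathcal U(C)$.

We may assume that the learner is deterministic. Fix a season, and condition on everything in earlier seasons. Let $\mathbb P_z$ be the law of the season's transcript given $z$. Let $\mathbb P_0$ be its law if all its windows were null.

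**Step 1: under $\mathbb P_0$, the learner rarely pulls a good arm.** Fix a step, and condition on the earlier history and on which arms were good in earlier steps. Arms are then good independently, each with probability at most $2/(qw)$.

For an arm $b$ that may be good, let $N_b$ count its pulls in this step. Let $P^1$ and $P^0$ be the transcript laws given that $b$ is and is not good, with densities $p^1$ and $p^0$. The chain rule gives $\mathrm{KL}(P^0\|P^1)\le4\Delta^2\,\mathbb E^0N_b$. Also $p^1\le2p^0+2(\sqrt{p^1}-\sqrt{p^0})^2$ and $\sum(\sqrt{p^1}-\sqrt{p^0})^2\le\mathrm{KL}(P^0\|P^1)$. Therefore
$$\mathbb E^1N_b\le(2+8\ell\Delta^2)\,\mathbb E^0N_b\le(4+16\ell\Delta^2)\,\mathbb EN_b.$$
Summing over $b$, the expected fraction of good pulls is at most $8/(qw)+1/32\le1/16$ for large $k$.

This bounds the expected reward of the season under $\mathbb P_0$. To transfer it to $\mathbb P_z$, we compare the laws of the transcript and then the posterior probabilities of good pulls.

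**Step 2: one window reveals almost nothing.** Fix a window and condition on the earlier transcript. Under $\mathbb P_0$, the posterior of the arms' states is a product measure. At any fixed time in the window, let $f_b$ be the posterior density of the state of arm $b$ relative to uniform. Put $t_b=\|f_b-1\|_\infty$ and $U=\sum_bt_b^2$.

The vector of all posterior probabilities is a martingale. A pull changes only one arm's posterior, and changes each of its entries by a relative amount of at most $4\Delta$. So the increments have Euclidean norm at most $4\Delta$.

Pinelis's inequality [19, Theorem 3.5] states that a Hilbert-space martingale, after $n$ increments of norm at most $\beta$, has squared displacement at least $x$ with probability at most $2e^{-x/(2n\beta^2)}$. Here $2n\beta^2\le32w\ell\Delta^2\le qw^2$, and $U$ is at most $(qw)^2$ times the squared displacement. Since $q^3w^4\le w^6$,
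$$\mathbb E_0U^j\le2\,j!\,w^{6j}\qquad(j\ge1).$$

Let $\mathcal L_z$ be the likelihood ratio, planted against null, of the window's transcript so far. It equals the planted expectation of $\prod_{b\in z}f_b(\text{state of }b)$. Expand this product in the functions $f_b-1$. All terms involving between $1$ and $r-1$ arms vanish, so
$$|\mathcal L_z-1|\le\Psi_z:=\sum_{J\subseteq z,\ |J|\ge r}\ \prod_{b\in J}t_b.$$
The cluster has $w^2$ arms, so $\sum_Jw^{-2|J|}\le e$. By Cauchy–Schwarz, $\Psi_z^2\le e\sum_{|J|\ge r}w^{2|J|}\prod_{b\in J}t_b^2$.

Under $\mathbb P_0$ the transcript is independent of $z$, which is uniform among at least $k/2$ arms. By Maclaurin's inequality, the average over $z$ of a product on $j$ fixed leaves is at most $(2U/k)^j$. There are at most $w^{2j}/j!$ sets of $j$ leaves. Thus
$$\mathbb E_z\mathbb E_0\Psi_z^2\le2e\sum_{j\ge r}(2w^{10}/k)^j\le4e\,(2w^{10}/k)^r.\tag{1}$$

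The actual likelihood ratio of the window is $(1+\mathcal L_z)/2\ge1/2$. Using $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, and summing over the $W\le(k/w^{11})^r$ windows,
$$\mathbb E_z\,\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le e\,(2/w)^r=o(1).$$
By Pinsker's inequality, the average total variation distance between the two transcript laws is $o(1)$.

**Step 3: conclusion.** Fix a round, and let $b$ be the arm about to be pulled. Let $\xi_0$ and $\xi_z$ be the posterior probabilities that $b$ is good, under $\mathbb P_0$ and $\mathbb P_z$. Put $\Theta_z=\sum_{b'\in z}t_{b'}$.

Under the planted prior, the state of $b$ is uniform, and the product of the other cluster arms' densities is at most $e^{\Theta_z}$. Bayes' rule therefore gives
$$\xi_z\le\xi_0\,\frac{1+e^{\Theta_z}}{1+\mathcal L_z}.$$
Now $\mathbb E_z\mathbb E_0\Theta_z^2\le2w^4\,\mathbb E_0U/k\le4w^{10}/k=o(1)$. Together with (1), this shows that the fraction tends to $1$ in probability, uniformly over rounds. Since $\xi_z\le1$, it follows that $\mathbb E_z\mathbb E_0\xi_z\le\mathbb E_0\xi_0+o(1)$. Replacing $\mathbb P_0$ by $\mathbb P_z$ on the left changes it by $o(1)$, by Step 2.

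By Step 1, the learner's expected fraction of good pulls is thus at most $1/8$ for large $k$. The comparator's is at least $1/4$. The expected regret is at least
$$\frac{\Delta\,\ell\,mWw}{8}=\Omega\big(\sqrt{q\,mWw^2\,T}\big)=\Omega\big(\sqrt{k^\varepsilon CT/h}\big).\qquad∎$$

Define the *price of ignorance* of a shape as $\mathcal R_T(\mathcal U(C))/\mathcal R_T(\mathcal U_\pi(C))$.

**Corollary 4.9.** *Fix an integer $a\ge4$, and let $C=k^a$ and $T=k^{a+1}$, with $k\to\infty$ through powers of two. For all shapes of any fixed depth, the price of ignorance is at most $k^{1/(2a-6)+o(1)}$. For some shapes of depth $O(\log a)$, it is at least $k^{c/a^4}$, where $c>0$ is an absolute constant.*

*Proof.* For the upper bound, use Theorem 4.5 with $R=a-3$. For the lower bound, choose $h$ with $2a\le2^{h-1}<4a$. Theorem 4.8 then has $\varepsilon\ge1/(4(4a)^4)$. In both cases Theorem 4.5 gives the denominator up to logarithms. ∎

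■ **Takeaway.** *Matching a learner that knows the hierarchy takes a burn-in of at most $k^2$ for one level. It takes at least $k^{3-o(1)}$ for two levels, $k^{5-o(1)}$ for three, and $k^{2^{h-1}+1-o(1)}$ for $h$.*

### 4.4 Discussion: Scope of the Bounds

**Metrics.** The switching cost of a hierarchy is a metric of growth $1$. So Theorem 4.8 also shows that the factor $k^{2/R}$ in Corollary 4.6 cannot be replaced by $k^{o(1)}$ while keeping a fixed polynomial burn-in.

**Assumptions and computation.** The results are statistical. Algorithm 1 maintains exponentially many weights, and the logarithmic factors are large. The algorithms are given the travel budget, and the proofs rely on the adversary being oblivious.

**Practice.** The lower bound applies to every adaptive clustering method. In the worst case, a multilevel structure supplied by domain knowledge, such as distances between parameter settings, cannot be cheaply replaced by reward data.

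## 5 Conclusion

A hierarchy over the arms lets a bandit algorithm pay for a switch according to the size of the cluster in which it occurs. One level can be learned at an additive cost of at most $k^2$. Deeper hierarchies can also be learned, but approaching the known-hierarchy rate at all depths requires a super-polynomial burn-in.

Three questions remain open. The first is the exact exponent between $a^{-4}$ and $a^{-1}$ in Corollary 4.9. The second is whether each fixed depth admits a polynomial burn-in with only logarithmic loss. The third is whether the upper bounds can be achieved efficiently.

## A Technical Appendix

We prove Theorem 3.2. Fix $u\in\mathcal U$, and put
$$n_0=B+S,\qquad \kappa=\frac{\theta}{16\Lambda^2},\qquad A=\Lambda^{3/2}\sqrt{Mn_0T}.$$
We may assume $n_0\le T$. The construction uses dyadic intervals, as in [13], and sequential tests [14].

### A.1 Improving on a Baseline

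A *layer* faces a fixed sequence of baseline arms $b_t$ and a fixed set $\Omega$ of available rounds, both revealed online. In round $t$ it sees $b_t$ and *proposes* an arm $b'_t$. Afterwards, if $t\in\Omega$, it *owns* the round with probability $p$. It pulls arms and receives feedback only in owned rounds. Write
$$g_t(a)=\mathbf 1\{t\in\Omega\}\,(c_t(a)-c_t(b_t)),\qquad g_I(a)=\sum_{t\in I}g_t(a).$$

**Claim A.1.** *For every $p\in(0,1]$ there is a layer, not depending on $u$, such that*

1. $\mathbb E\sum_tg_t(b'_t)\ge\kappa\sum_tg_t(u_t)-O(A/\sqrt p)$;
2. $\mathbb E\sum_{t\text{ owned}}g_t(a_t)\ge-O(\Lambda A\sqrt p)$.

*Proof.* Let $\tau^*$ be the largest power of two not exceeding $T/n_0$. Put
$$G=\sqrt{2560M\Lambda\tau^*/p},\qquad \Gamma=\Lambda Gn_0=O(A/\sqrt p).$$
If $\Gamma\ge T$, proposing and pulling the baseline suffices. Otherwise $G<2\tau^*/\Lambda$.

*Construction.* A *scale* is a power of two $\tau\in[G,\tau^*]$. Put $\alpha_\tau=320\Lambda\tau/G^2=p\tau/(8M\tau^*)$. Each available round independently receives at most one label. For each scale $\tau$ and slot $i$, the labels $(\tau,i,+)$ and $(\tau,i,-)$ have probability $\alpha_\tau$ each. These probabilities total at most $p/2$. The label *parent* has probability $p/2$. Labeled rounds are owned, and in the other owned rounds the layer pulls the baseline.

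Run one scout per scale. Its turns are the dyadic intervals of length $\tau$. A probe of arm $a$ in slot $i$ is implemented by a test with a running score, which starts at zero.

- On label $(\tau,i,+)$, pull $a$ and add the reward to the score.
- On label $(\tau,i,-)$, pull $b_t$ and subtract the reward.
- If the score falls below $-\Lambda\alpha_\tau G$, stop the test. Stopped or empty slots pull the baseline.

The probe succeeds if it is never stopped and its final score is at least $\alpha_\tau G/2$. The labels determine this outcome for every arm. So, given the labels, each scout faces fixed hidden sets.

On the parent rounds, run EXP3.S over $K'\le M\Lambda$ virtual arms: the baseline and the current contents of each slot. In every round, propose a draw from its current distribution. By [4, Theorem 8.1], with parameters $\gamma\le1$ and $\alpha=1/T$, its regret over $T'\le T$ rounds against a sequence with $s$ segments is at most
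$$(K'/\gamma)\big(s\ln(K'T)+e\big)+2\gamma T'.$$
Here $\ln(K'T)\le\Lambda$. Choose $\gamma=64K'\Lambda/(pG)$. Then $\gamma\le1/20$ and $\gamma T\le\Gamma/20$.

*Concentration.* Apply Bernstein's inequality and a union bound over arms, slots, scales and times. With probability at least $1-T^{-3}$, both of the following hold throughout.

- The unstopped score of arm $a$ on each prefix $I'$ of a turn is within $\alpha_\tau G/4$ of $\alpha_\tau g_{I'}(a)$.
- The sum of $g_t(a)$ over the parent rounds of each turn $I$ is within $pG/16$ of $(p/2)g_I(a)$.

Indeed, each of these at most $2\Lambda kMT$ statements fails with probability at most $2e^{-4\Lambda}$. On this good event, a successful probe has $g_I(a)\ge G/4$. It therefore gains at least $pG/16$ on the parent rounds of its turn.

*Finding a trail.* Partition $[T]$ into maximal dyadic intervals of length at most $\tau^*$ on which $u$ is constant. There are at most $T/\tau^*+2\Lambda S\le3\Lambda n_0$ of them. Call a dyadic subinterval of one of them *heavy* if the comparator's arm $a$ there has $g_I(a)\ge G$. Let $\nu$ be the number of minimal heavy intervals.

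Repeatedly halve every piece that contains a heavy interval. Single rounds are not heavy, and there are at most $\Lambda\nu$ halvings. Each final piece has gain below $G$, so
$$\sum_tg_t(u_t)\le3\Gamma+\Lambda G\nu.$$
Some scale therefore has $H\ge(\sum_tg_t(u_t)-3\Gamma)/(\Lambda^2G)$ minimal heavy intervals.

A proper suffix of a minimal heavy interval is a union of fewer than $\Lambda$ dyadic intervals that are not heavy. So each prefix has gain at least $-(\Lambda-2)G$. On the good event, the comparator's arm thus passes the test in every slot. These $H$ intervals form a trail, and the number $W$ of wins at this scale satisfies $\mathbb EW\ge\theta(H-B)-1$.

*Proof of 1.* Condition on the labels and on the scouts' coins. This fixes the rewards of the virtual arms. Compare EXP3.S with the sequence that uses a successful slot in each of the $W$ won turns, and the baseline elsewhere. It has at most $2W+1$ segments. On the good event, the expected gain of EXP3.S over the baseline on its $T'$ rounds is at least
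$$(W-1)\,pG/32-2\gamma T'.$$
A round's label is independent of the proposal for that round. So the expected gain on parent rounds equals $(p/2)\,\mathbb E\sum_tg_t(b'_t)$. Using $\mathbb ET'\le pT/2$, and $p\ge2/T$ to absorb the bad event,
$$\mathbb E\sum_tg_t(b'_t)\ge\frac G{16}\,\mathbb EW-O(\Gamma).\tag{2}$$
Substituting the bounds on $\mathbb EW$ and $H$ proves 1.

*Proof of 2.* By (2), the parent rounds lose $O(p\Gamma)$ in expectation. While a test runs, its score and its gain over the baseline have the same conditional drift. Its expected gain therefore equals its expected final score, which is at least $-\Lambda\alpha_\tau G-1\ge-2\Lambda\alpha_\tau G$. Each of at most $\Lambda$ scales runs at most $MT/\tau$ tests. Their total expected loss is $O(\Lambda p\Gamma)$. ∎

### A.2 Stacking the Layers

Use $J=\lceil(\ln T)/\kappa\rceil$ layers with independent coins and ownership probabilities
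$$p_j=\frac\kappa2(1-\kappa)^{J-j}.$$
Let $b^0$ be a constant arm, and let $b^j$ be the proposals of layer $j$. Layer $j$ has baseline $b^{j-1}$, and its available rounds are those not owned by an earlier layer. In a round that no layer owns, pull $b^J_t$.

Earlier layers never use the feedback of later ones. So Claim A.1 applies to layer $j$ after conditioning on all the randomness of the earlier layers.

A round is available to layer $j$ with probability $Q_j=\prod_{i<j}(1-p_i)\ge1/2$, independently of all proposals for that round. Put
$$\rho_j=\mathbb E\sum_t\big(c_t(u_t)-c_t(b^j_t)\big).$$
Taking expectations in part 1 of Claim A.1 and dividing by $Q_j$ gives
$$\rho_j\le(1-\kappa)\rho_{j-1}+O(A/\sqrt{p_j}).$$
Since $(1-\kappa)^J\rho_0\le1$, for every $j$ we have
$$(1-\kappa)^{J-j}\rho_j\le1+O(A\kappa^{-1/2})\sum_{i\ge0}(1-\kappa)^{i/2}=O(A\kappa^{-3/2}).$$
In particular, $\rho_J\le O(A\kappa^{-3/2})$ and $p_j\rho_{j-1}\le O(A\kappa^{-1/2})$. By part 2 of Claim A.1, the regret is at most
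$$Q_{J+1}\rho_J+\sum_{j=1}^J\Big(Q_jp_j\rho_{j-1}+O(\Lambda A\sqrt{p_j})\Big)\le O(\Lambda A\kappa^{-3/2}).$$
Substituting $A$ and $\kappa$ proves Theorem 3.2. ∎
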